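# Mean field theory for pairs of gradients in deep dropout networks: a third depth scale and two cutoffs at logarithmic depth

Claude

*Autonomous unpublished manuscript*

## Abstract

Mean field theory assigns one depth scale to the gradient of a single input and another to the overlap of two gradients. In simulations of dropout networks, Huang et al. found only one, together with a variance that appears a few layers below the output. We ask at which layer this happens, and what law the angle between the gradients follows afterwards. We study fully connected Gaussian networks of width $N$ at initialization, with a Lipschitz activation, nonzero bias variance and a fixed dropout rate. The inputs start at a forward fixed point where the length map has slope $\chi_0\in[0,1)$, and the depth may be as large as $e^{\kappa N}$ for a small constant $\kappa$. Let $\chi_1,\chi_2$ be the usual one-input and two-input factors. If $\chi_0^2<\chi_1$, as for linear, ReLU and Tanh networks, the overlap under a squared loss first follows the factor $\max\{\chi_2,\chi_0^2\}$. At an explicit depth of order $\log N$, the cosine of the angle gives way to a Gaussian autoregression of size $N^{-1/2}$. For total depth $o(N)$, the variance of the absolute overlap over its squared mean jumps there from $0$ to the universal value $\pi/2-1$. If $\chi_0^2>\chi_1$, as for some GELU and SiLU networks, the cosine locks at an explicit nonzero value. Gradient independence then fails even for a linear readout: the gradients become orthogonal, and correlate again at depth $\log N/\log(\chi_0^2/\chi_1)$.

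## 1 Introduction

Dropout [1] is a standard way to regularize neural networks, and mean field theory [2, 3] describes its effect on a deep network at initialization. In this theory the squared gradient of a *single* input is multiplied by a factor $\chi_1$ at each backward step. The overlap between the gradients of a *pair* of inputs is multiplied by a smaller factor $\chi_2$. The derivation takes the width to infinity and uses the *gradient independence assumption*, under which the backward pass has fresh weights.

Huang, Xu, Du, Zeng and Zhao [4] removed this assumption for linear dropout networks with a squared loss. Their formula for a pair of inputs matched simulations only near the output. Further down a large variance appeared, and the absolute overlap followed $\chi_1$. They conjectured that $\chi_1$ governs both metrics in nonlinear networks too, and that the variance of each metric is proportional to its squared mean. They associated the common depth scale with the reuse of weights, and reported that it does not depend on the width.

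This leaves a basic question open. *At which layer does the variance emerge, and what happens to the angle between the two gradients below that layer?*

We answer it for Lipschitz activations, with nonzero bias variance and inputs at a stable fixed point. The answer involves a third number, the slope $\chi_0\in[0,1)$ of the length map. We first show that under the squared loss, reusing the weights creates a new backward factor $\chi_0^2$. When $\chi_0^2<\chi_1$, we then locate a cutoff at depth of order $\log N$. The conjectured common depth scale is false before the cutoff and true after it, where it is an effect of finite width. We also find the constant in the relation between variance and mean. Finally, when $\chi_0^2>\chi_1$, we find a second cutoff, at which gradients that had become orthogonal correlate again.

## 2 Related Work

The factors $\chi_1,\chi_2$ for dropout are due to [3]. The slope $\chi_0$ appears there as the rate at which forward lengths settle, and is called the parallel susceptibility in [5]. Later mean field studies of dropout include [6, 7]. The decay of gradient correlations towards white noise was described in [8].

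At fixed depth the backward pass is well understood. Yang justified gradient independence for independent readouts [9], and gave general rules for the infinite-width limit when it fails [10]. Our recursion (6) is the limit that those rules prescribe. Mosig García [11] proved the rate $N^{-1/2}$ at fixed depth, for smooth activations in a setting where independence holds. A bound uniform in depth is given in [12] for depth-scaled residual networks. For the angle in plain dropout networks we obtain the rate $N^{-1/2}$ up to exponential depth, and we identify a regime where the fixed-depth prediction fails after order $\log N$ layers.

When depth is proportional to width, Hanin and Nica [13] proved a log-normal law for products of random matrices with Bernoulli masks. Caesar [14] computed the corresponding drift and variance for nonlinear networks by an expansion in $1/N$. The single-input marginal of our Theorem 3 is therefore expected, and our contribution there is the joint law for a pair. The tangent kernel of ReLU networks in this regime is studied in [15].

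Our proofs condition a Gaussian matrix on its earlier uses. This technique comes from [16, 17] and also underlies [9–11].

## 3 Background

### 3.1 Feed Forward

Two inputs $\alpha\in\{a,b\}$ pass through a network of width $N$ and depth $L$:

$$
z^l_{i;\alpha}=\frac1\rho\sum_{j=1}^N W^l_{ij}\,p^l_{j;\alpha}\,\phi(z^{l-1}_{j;\alpha})+b^l_i,\qquad 1\le l\le L. \tag{1}
$$

The variables $W^l_{ij}\sim\mathcal N(0,\sigma_w^2/N)$, $b^l_i\sim\mathcal N(0,\sigma_b^2)$ and $p^l_{j;\alpha}\sim\mathrm{Bernoulli}(\rho)$ are independent. Thus the inputs share weights and have separate masks. We write $\langle\cdot\rangle^l$ for an average over the neurons of layer $l$, and $X$ for a standard normal variable.

**Assumption (A).** The activation $\phi$ is Lipschitz and nonconstant, $0<\rho<1$, and $\sigma_w,\sigma_b>0$. The length map
$$
q\mapsto \frac{\sigma_w^2}{\rho}\,\mathbb E\,\phi(\sqrt qX)^2+\sigma_b^2
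$$
has a fixed point $q$ with slope $\chi_0\in[0,1)$. The pairs $(z^0_{i;a},z^0_{i;b})$ are i.i.d. $\mathcal N(0,Q^*)$ and independent of the network, where $Q^*$ is the fixed-point covariance defined next.

Let $(u_a,u_b)$ be centered Gaussian with variances $q$ and correlation $c$. By the Hermite expansion, the correlation map
$$
c\mapsto\big(\sigma_w^2\,\mathbb E[\phi(u_a)\phi(u_b)]+\sigma_b^2\big)/q
$$
is a nonconstant power series with nonnegative coefficients. It is positive at $0$ and below $1$ at $1$. It therefore has a unique fixed point $c\in(0,1)$, at which its slope $\chi_2$ lies in $(0,1)$. We let $Q^*$ have variances $q$ and this correlation.

From now on $u\sim\mathcal N(0,Q^*)$. With independent masks $p_a,p_b$, put

$$
h_\alpha=\frac{\sigma_w}{\rho}p_\alpha\phi(u_\alpha),\qquad d_\alpha=\frac{\sigma_w}{\rho}p_\alpha\phi'(u_\alpha). \tag{2}
$$

The constants of the theory are

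$$
\begin{gathered}
\chi_0=\mathbb E[u_ad_ah_a]/q,\qquad \chi_1=\mathbb E[d_a^2],\qquad \chi_2=\mathbb E[d_ad_b],\\
K_1=\mathbb E[d_a^2h_a^2],\qquad K_2=\mathbb E[d_ah_ad_bh_b],\qquad \theta=\chi_2/\chi_1 .
\end{gathered} \tag{3}
$$

Cauchy–Schwarz gives $\theta\le\rho<1$. Since $c>0$ and $\phi\phi'$ is not almost everywhere zero, the Hermite expansion shows that $K_1$, $K_2$ and $\mathbb E[h_ah_b]$ are positive.

### 3.2 Back Propagation

We consider the *squared loss* $E_\alpha=\sum_i(z^L_{i;\alpha})^2$ used in [4], and the *linear readout* $E_\alpha=\sum_i z^L_{i;\alpha}$. The errors $\delta^l_{i;\alpha}=\partial E_\alpha/\partial z^l_{i;\alpha}$ are computed with the true weights. We count depth from the output, $k=L-l$, and define

$$
\tilde q^l_{\alpha\beta}=\langle\delta_\alpha\delta_\beta\rangle^l,\qquad
\tilde c_k=\frac{\tilde q^l_{ab}}{\sqrt{\tilde q^l_{aa}\tilde q^l_{bb}}}, \tag{4}
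$$

with $\tilde c_k=0$ if the denominator vanishes. By rotation invariance of $(W^L,b^L)$, every fixed nonzero readout vector gives the same law for these cosines.

The metrics of [4] are

$$
g^l_{\alpha\beta}=\Big|\frac1{N^2}\sum_{ij}\frac{\partial E_\alpha}{\partial W^l_{ij}}\frac{\partial E_\beta}{\partial W^l_{ij}}\Big|,\qquad
\tilde g^l_{ab}=\frac1{N^2}\sum_{ij}\Big|\frac{\partial E_a}{\partial W^l_{ij}}\frac{\partial E_b}{\partial W^l_{ij}}\Big|. \tag{5}
$$

Their means are denoted $m_{\alpha\beta},\tilde m_{ab}$ and their variances $V_{\alpha\beta},\tilde V_{ab}$.

## 4 Gradient Backpropagation

In this section we state the results, which are proved in the Supplemental Material. Limits are taken as $N\to\infty$ with the parameters in (A) fixed, while $k$ and $L$ may depend on $N$. The constants $\kappa,\tau_0>0$ depend only on those parameters.

### 4.1 A third depth scale

For the linear readout, set $s_k=\chi_1^k$ and $t_k=\chi_2^k$, as gradient independence predicts. For the squared loss, set $s_0=4q$, $t_0=4qc$ and

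$$
s_{k+1}=\chi_1s_k+4K_1\chi_0^{2k},\qquad t_{k+1}=\chi_2t_k+4K_2\chi_0^{2k}. \tag{6}
$$

The extra terms come from the component of the error along the forward signal, which is multiplied by $\chi_0$ at each step. In both cases let $\bar c_k=t_k/s_k$.

**Theorem 1.** *Assume (A). Suppose either that $\chi_0^2<\chi_1$, or that $\chi_0^2>\chi_1$ and the loss is the squared loss. For every $p\ge1$, uniformly over $0\le k\le L\le e^{\kappa N}$,*

$$
\|\tilde c_k-\bar c_k\|_{L^p}\le \frac{C_p}{\sqrt N},\qquad
\log\frac{\tilde q^{L-k}_{\alpha\alpha}}{s_k}=O_{\mathbb P}\Big(\frac{k+1}{\sqrt N}\Big).
$$

Some exponential bound on the depth is needed for the angle to exist, since a whole mask vanishes with probability $(1-\rho)^N$.

Solving (6) gives three phases for the squared loss. If $\chi_0^2<\chi_2$, the classical factors are correct. If $\chi_2<\chi_0^2<\chi_1$, then $t_k\asymp\chi_0^{2k}$, so the pair has the new depth scale $1/|2\log\chi_0|$. If $\chi_0^2>\chi_1$, both sequences are of order $\chi_0^{2k}$ and the angle locks:

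$$
\bar c_k\longrightarrow c_\infty=\frac{K_2\,(\chi_0^2-\chi_1)}{K_1\,(\chi_0^2-\chi_2)}>0. \tag{7}
$$

In this last phase, exponentially many layers of independent masks do not decorrelate the two gradients.

### 4.2 Emergence of variance

When $\chi_0^2<\chi_1$, the cosine $\bar c_k$ decays geometrically, and eventually falls below its own fluctuations.

**Theorem 2.** *Assume (A) and $\chi_0^2<\chi_1$, with either loss. Fix $j_0$, and let $k\to\infty$ with $k+j_0\le L\le e^{\kappa N}$. Then $\big(\sqrt N(\tilde c_{k+j}-\bar c_{k+j})\big)_{0\le j\le j_0}$ converges, in law and with all moments, to a centered Gaussian vector with covariance*

$$
\varsigma^2\,\theta^{|i-j|},\qquad \varsigma^2=\frac{\mathbb E[d_a^2d_b^2]}{\chi_1^2-\chi_2^2}. \tag{8}
$$

The ratio $\bar c_{k+1}/\bar c_k$ tends to $\lambda=\max\{\chi_2,\chi_0^2\}/\chi_1$ for the squared loss, and to $\lambda=\theta$ for the readout. Define

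$$
\mu_k=\frac{\sqrt N\,\bar c_k}{\varsigma},\qquad
k_*=\max\{k:\mu_k\ge1\}\sim\frac{\log N}{2\log(1/\lambda)}. \tag{9}
$$

Then $\mu_k\to\infty$ if $k-k_*\to-\infty$, and $\mu_k\to0$ if $k-k_*\to+\infty$. The change from a deterministic cosine to a centered random one thus takes a bounded number of layers. Beyond it, the cosine changes sign between consecutive layers with limiting probability $\arccos(\theta)/\pi$.

**Table 1.** Leading factor per layer for the squared loss.

| Phase | $g_{aa}$ | $g_{ab}$ before $k_*$ | $g_{ab}$ after $k_*$ |
|---|---|---|---|
| $\chi_0^2<\chi_2$ | $\chi_1$ | $\chi_2$ | $\chi_1$ |
| $\chi_2<\chi_0^2<\chi_1$ | $\chi_1$ | $\chi_0^2$ | $\chi_1$ |
| $\chi_1<\chi_0^2$ | $\chi_0^2$ | $\chi_0^2$ throughout | no cutoff |

### 4.3 The universal constant

We now give the joint law of the metrics (5). Put

$$
\bar g_k=\frac{s_k\,\mathbb E[h_a^2]}{\sigma_w^2},\qquad
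\varrho=\frac{\mathbb E[h_ah_b]}{\mathbb E[h_a^2]},\qquad
\tilde\varrho=\frac2\pi\,\frac{\mathbb E|d_ad_b|\;\mathbb E|h_ah_b|}{\chi_1\,\mathbb E[h_a^2]}.
$$

Let $\chi_1'$ be the derivative of $q\mapsto\frac{\sigma_w^2}{\rho}\mathbb E\,\phi'(\sqrt qX)^2$ at the fixed point, and set

$$
Y_\alpha=d_\alpha^2+\frac{\chi_1'}{1-\chi_0}h_\alpha^2,\qquad
D_1=\frac{2\,\mathbb E[d_a^4]+\operatorname{Var}Y_a}{\chi_1^2},\qquad
D_2=\frac{\operatorname{Cov}(Y_a,Y_b)}{\chi_1^2}.
$$

Note that $|D_2|<D_1$.

**Theorem 3.** *Assume (A) and $\chi_0^2<\chi_1$, with either loss. Let $k<L\le e^{\kappa N}$, $k/N\to\tau<\infty$ and $\mu_k\to\mu\in[0,\infty]$. Consider the metrics at layer $L-k$.*

*(i) If $\mu=\infty$, then $g_{aa}/\bar g_k$ and $g_{ab}/(\varrho\,\bar c_k\bar g_k)$ tend to $1$ in probability.*

*(ii) If $\mu<\infty$, then*

$$
\frac{(g_{aa},\,g_{bb},\,\sqrt N g_{ab},\,\tilde g_{ab})}{\bar g_k}\Longrightarrow
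\Big(e^{\Lambda_a},\ e^{\Lambda_b},\ \varrho\varsigma|\mu+X|\,e^{\frac{\Lambda_a+\Lambda_b}2},\ \tilde\varrho\, e^{\frac{\Lambda_a+\Lambda_b}2}\Big).
$$

*Here $(\Lambda_a,\Lambda_b)$ is Gaussian and independent of $X$. It has variances $D_1\tau$, covariance $D_2\tau$, and means $D_0\tau$ for a constant $D_0$.*

*If $L\le\tau_0N$, the means and variances also converge in both cases.*

The constant $D_0$ cancels from all the ratios below.

**Corollary.** *Assume (A) and $\chi_0^2<\chi_1$, with either loss. Let $k<L\le\tau_0N$, $k\to\infty$, $k/N\to\tau$ and $l=L-k$.*

*If $k-k_*\to-\infty$, then $m^l_{ab}/m^{l+1}_{ab}\to\lambda\chi_1<\chi_1$ and $V_{ab}/m_{ab}^2\to0$.*

*If $k-k_*\to+\infty$, then $m^l_{ab}/m^{l+1}_{ab}\to\chi_1$, and*

$$
\begin{aligned}
\frac{V_{ab}}{m_{ab}^2}&\to\frac\pi2\,e^{(D_1+D_2)\tau/2}-1, &
\frac{\sqrt N\,m_{ab}}{m_{aa}}&\to\sqrt{\frac2\pi}\,\varrho\varsigma\,e^{-(D_1-D_2)\tau/4},\\
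\frac{\tilde V_{ab}}{\tilde m_{ab}^2}&\to e^{(D_1+D_2)\tau/2}-1, &
\frac{V_{aa}}{m_{aa}^2}&\to e^{D_1\tau}-1 .
\end{aligned} \tag{10}
$$

This settles the depth-scale conjecture of [4] in our setting. It also sharpens their variance law. Beyond the cutoff and for $k=o(N)$,

$$
V_{ab}\sim\Big(\frac\pi2-1\Big)m_{ab}^2,
$$

with a constant that depends on none of the parameters. At depth proportional to width, all three variance ratios grow with depth and cease to be universal.

### 4.4 Revival of correlation

The remaining case is a linear readout with $\chi_0^2>\chi_1$. At every fixed depth gradient independence is valid here, and it gives $\tilde c_k\to\theta^k$.

**Theorem 4.** *Assume (A) and $\chi_0^2>\chi_1$, with the linear readout. Let $k\le L\le e^{\kappa N}$ and*

$$
k_\dagger=\frac{\log N}{\log(\chi_0^2/\chi_1)}.
$$

*If $k-k_\dagger\to-\infty$, then $\tilde c_k-\theta^k\to0$ in probability. If $k-k_\dagger\to+\infty$, then $|\tilde c_k|\to c_\infty>0$ in probability.*

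The readout has an accidental alignment of order $N^{-1/2}$ with the forward signal. This alignment grows by the factor $\chi_0/\sqrt{\chi_1}$ per layer, and reaches order one at $k_\dagger$.

## 5 Examples

We evaluate the formulas for standard activations. No simulations are reported.

### 5.1 Linear, ReLU and saturating activations

For a linear network with $\sigma_w^2<\rho$ we have $\chi_0=\chi_1=\sigma_w^2/\rho$ and $\chi_2=\sigma_w^2$. Recursion (6) then reproduces the closed forms of [4]. The third scale is implicit in their geometric sum, and dominates when $\rho^2<\sigma_w^2$. Moreover,

$$
\theta=\rho,\qquad \varsigma^2=\frac1{1-\rho^2},\qquad D_1=\frac3\rho-1,\qquad D_2=0 .
$$

Figure 2 of [4] uses $\sigma_w^2=0.5$, $\sigma_b^2=0.1$, $N=1000$ and 200 layers. For these values, (9) gives $k_*=24$ at $\rho=0.9$ and $k_*=13$ at $\rho=0.8$. This is consistent with agreement only near the output. Doubling the width moves $k_*$ by a few layers, so the role of the width is hard to see in such plots.

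For ReLU with $\sigma_w^2<2\rho$ we have $\chi_0=\chi_1=\sigma_w^2/(2\rho)$, $D_1=6/\rho-1$ and $D_2=\frac2\pi\arcsin c$.

Tanh, Hard Tanh and Erf are odd and satisfy $0\le z\phi(z)\phi'(z)\le\phi(z)^2$. Hence $0<\chi_0\le\mathbb E[h_a^2]/q=1-\sigma_b^2/q<1$. The Gaussian Poincaré inequality gives $\mathbb E[h_a^2]/q\le\chi_1$.

Thus $\chi_0^2<\chi_1$ for every activation considered in [4]. If $\sigma_w^2/\rho$ and $\sigma_b$ are held fixed, then $\chi_0$ and $\chi_1$ do not depend on $\rho$, while $\chi_2\le\rho\chi_1$. Each of these networks therefore enters the second phase of Table 1 once $\rho<\chi_0^2/\chi_1$.

### 5.2 GELU and SiLU

Both activations have the form $\phi(z)=z/2+a_2z^2+O(z^4)$ with $a_2\ne0$. Let $I(q)=\mathbb E\,\phi(\sqrt qX)^2$ and $J(q)=\mathbb E\,\phi'(\sqrt qX)^2$. Up to $O(q^2)$,

$$
I(q)/q=\tfrac14+3a_2^2q,\qquad J(q)=\tfrac14+4a_2^2q,\qquad I'(q)=\tfrac14+6a_2^2q .
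$$

Fix a small $q$, any $\rho\in(0,1)$, and any $\chi_0\in(J(q)/I'(q),1)$. Choose $\sigma_w^2=\rho\chi_0/I'(q)$ and $\sigma_b^2=q-\chi_0I(q)/I'(q)>0$. Then $q$ is a fixed point with slope $\chi_0$, and $\chi_1=\chi_0J(q)/I'(q)<\chi_0^2$.

So locking and revival occur at every dropout rate, for suitable variances. Since $\chi_0<1$, this phase lies in the region of vanishing gradients.

## 6 Discussion

Reused weights and finite width act differently on a pair of gradients. Reuse creates the factor $\chi_0^2$. Finite width creates the cutoff at $k_*$, after which a pair follows the depth scale of a single input. That cutoff occurs for the linear readout too, where gradient independence gives the correct infinite-width limit. Beyond it the sign of the overlap is asymptotically a fair coin, so the common depth scale does not mean that the gradients stay aligned.

Our results concern initialization, and do not address the empirical formula for trainable depth in [4]. We have not treated the boundary $\chi_0^2=\chi_1$, zero bias, or inputs away from the fixed point. The constants $\kappa$ and $\tau_0$ are not optimized.

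## References

[1] N. Srivastava, G. Hinton, A. Krizhevsky, I. Sutskever, R. Salakhutdinov. Dropout: a simple way to prevent neural networks from overfitting. *JMLR*, 2014.

[2] B. Poole, S. Lahiri, M. Raghu, J. Sohl-Dickstein, S. Ganguli. Exponential expressivity in deep neural networks through transient chaos. *NeurIPS*, 2016.

[3] S. Schoenholz, J. Gilmer, S. Ganguli, J. Sohl-Dickstein. Deep information propagation. arXiv:1611.01232.

[4] W. Huang, R. Y. D. Xu, W. Du, Y. Zeng, Y. Zhao. Mean field theory for deep dropout networks: digging up gradient backpropagation deeply. arXiv:1912.09132.

[5] D. Roberts, S. Yaida, B. Hanin. *The Principles of Deep Learning Theory*. arXiv:2106.10165.

[6] A. Pretorius, E. van Biljon, S. Kroon, H. Kamper. Critical initialisation for deep signal propagation in noisy rectifier neural networks. *NeurIPS*, 2018.

[7] L. Fernandez Sarmiento. Dropout universality: scaling laws and optimal scheduling at the edge-of-chaos. arXiv:2605.21648.

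[8] D. Balduzzi et al. The shattered gradients problem: if resnets are the answer, then what is the question? *ICML*, 2017.

[9] G. Yang. Tensor programs II: neural tangent kernel for any architecture. arXiv:2006.14548.

[10] G. Yang. Tensor programs III: neural matrix laws. arXiv:2009.10685.

[11] E. Mosig García. Quantitative limits of tensor programs for backward passes and gradient descent. arXiv:2612.37191.

[12] Z. Yao, R. Wu, T. Gao. Feature learning dynamics in infinite-depth neural networks. arXiv:2512.21075.

[13] B. Hanin, M. Nica. Products of many large random matrices and gradients in deep neural networks. *Comm. Math. Phys.*, 2020.

[14] A. Caesar. Finite-width shift of the edge of chaos in deep neural networks. arXiv:2611.06582.

[15] M. Seleznova, G. Kutyniok. Neural tangent kernel beyond the infinite-width limit: effects of depth and initialization. arXiv:2202.00553.

[16] E. Bolthausen. An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model. *Comm. Math. Phys.*, 2014.

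[17] M. Bayati, A. Montanari. The dynamics of message passing on dense graphs, with applications to compressed sensing. *IEEE Trans. Inf. Theory*, 2011.

[18] P. Hall, C. Heyde. *Martingale Limit Theory and Its Application*. Academic Press, 1980.

# Supplemental Material

The constants $C$, $C_p$ and $r\in(0,1)$ may change from line to line. They never depend on $N$, $k$ or $L$. We write $e_a,e_b$ for the standard basis of $\mathbb R^2$, and $\mathbf 1=e_a+e_b$.

## S1 An exact recursion for a pair of inputs

**(1) The forward pass.** Define $h^l_i,d^l_i\in\mathbb R^2$ by (2), with $(z^l_i,p^{l+1}_i)$ in place of $(u,p)$. For $l=L$ we add an unused mask.

Let $f$ be the vector of all products of at most four factors from $\{d_a,d_b\}$ and at most two from $\{z_a,z_b,h_a,h_b\}$, together with $|d_ad_b|$ and $|h_ah_b|$. Then $|f|\le C(1+|z|^2)$. Its mean $T(Q)$ under $z\sim\mathcal N(0,Q)$ is smooth for positive definite $Q$, since derivatives fall on the Gaussian density.

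Given the lower layers, the $z^l_i$ are i.i.d. $\mathcal N(0,Q^l)$, where $Q^0=Q^*$ and

$$
Q^{l+1}=\langle hh^\top\rangle^l+\sigma_b^2\mathbf{11}^\top=F(Q^l)+\eta^l[hh^\top],\qquad \eta^l=\langle f\rangle^l-T(Q^l). \tag{S1}
$$

Square brackets select components of $\eta^l$, or linear combinations of them. The mean field map $F$ fixes $Q^*$. Its Jacobian there is triangular with diagonal $\chi_0,\chi_0,\chi_2$.

**(2) The backward pass.** Let $G=[\sqrt NW^{l+1}/\sigma_w,\ b^{l+1}/\sigma_b]$, a standard Gaussian $N\times(N+1)$ matrix. Let $H$ have rows $(h^l_i)^\top/\sqrt N$ and a last row $\sigma_b\mathbf 1^\top$. The pre-activations of layer $l+1$ form the matrix $Z=GH$, and $H^\top H=Q^{l+1}$.

The forward pass sees $G$ only through $GH$, and $H$ is determined by lower layers. Given all pre-activations and masks, the matrices of different layers are therefore independent. When $Q^{l+1}$ is invertible, we may write

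$$
G=Z(Q^{l+1})^{-1}H^\top+G'\big(I-H(Q^{l+1})^{-1}H^\top\big)
$$

with a fresh standard Gaussian matrix $G'$. Put

$$
n_\alpha=(\tilde q^{l+1}_{\alpha\alpha})^{1/2},\qquad
x_\alpha=\frac{(Q^{l+1})^{-1}\langle z\delta_\alpha\rangle^{l+1}}{n_\alpha},\qquad
\gamma_\alpha=\frac{G'^\top\delta^{l+1}_\alpha}{\sqrt N\,n_\alpha}.
$$

Given the forward pass and the higher backward steps, the $N+1$ pairs $(\gamma_{i;a},\gamma_{i;b})$ are i.i.d. centered Gaussian. Their covariance $\Gamma$ has unit diagonal, and $\Gamma_{ab}$ is the cosine at layer $l+1$. The chain rule $\delta^l_{i;\alpha}=d^l_{i;\alpha}(G^\top\delta^{l+1}_\alpha)_i/\sqrt N$ becomes

$$
\begin{gathered}
\delta^l_{i;\alpha}=n_\alpha\, d_{i;\alpha}\big(h_i^\top y_\alpha+\gamma_{i;\alpha}\big),\\
y_\alpha=x_\alpha-(Q^{l+1})^{-1}\psi_\alpha,\qquad
\psi_\alpha=\langle h\gamma_\alpha\rangle+\frac{\sigma_b\gamma_{N+1;\alpha}}{\sqrt N}\mathbf 1 .
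\end{gathered} \tag{S2}
$$

Here and below, unmarked $h,d,z$ belong to layer $l$. Let $\zeta^l$ be the vector collecting, for all $\alpha,\beta$,

$$
\psi_\alpha,\qquad \langle d_\alpha z\gamma_\alpha\rangle,\qquad \langle d_\alpha d_\beta h\gamma_\beta\rangle,\qquad
\zeta_{\alpha\beta}=\langle d_\alpha d_\beta(\gamma_\alpha\gamma_\beta-\Gamma_{\alpha\beta})\rangle .
$$

By (S2), the ratio $\Psi_{\alpha\beta}=\tilde q^l_{\alpha\beta}/(n_\alpha n_\beta)$ is

$$
\begin{aligned}
\Psi_{\alpha\beta}={}&\langle d_\alpha d_\beta\rangle\Gamma_{\alpha\beta}+\zeta_{\alpha\beta}+y_\alpha^\top\langle d_\alpha d_\beta hh^\top\rangle y_\beta\\
&+y_\alpha^\top\langle d_\alpha d_\beta h\gamma_\beta\rangle+y_\beta^\top\langle d_\alpha d_\beta h\gamma_\alpha\rangle .
\end{aligned} \tag{S3}
$$

The values of $x_\alpha$ and of the cosine one layer down are

$$
x_\alpha'=\frac{(Q^l)^{-1}\big(\langle d_\alpha zh^\top\rangle y_\alpha+\langle d_\alpha z\gamma_\alpha\rangle\big)}{\sqrt{\Psi_{\alpha\alpha}}},\qquad
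\tilde c\,'=\frac{\Psi_{ab}}{\sqrt{\Psi_{aa}\Psi_{bb}}}. \tag{S4}
$$

Let $U_k=(x_a,x_b,\tilde c)\in\mathbb R^5$ be the state at layer $l=L-k$. Let $w_k=(Q^l-Q^*,\eta^l,\zeta^l)$, with $\zeta^L=0$. Equations (S1)–(S4) say that

$$
U_k=\Phi(U_{k-1},w_k)
$$

for a map $\Phi$ that does not depend on $N$. For both losses, $U_0$ is a smooth function of $w_0$ near $0$.

By Cauchy–Schwarz, there is a constant $R$ such that $|U_k|\le R$ whenever $w_k$ is small. For $|U|\le 2R$ and small $w$, equation (S3) gives $\Psi_{\alpha\alpha}\ge\chi_1/2$. On this convex set, $\Phi$ and $\log\Psi_{\alpha\alpha}$ are smooth with bounded derivatives.

**(3) The noiseless map.** Put $B_\alpha=(Q^*)^{-1}\mathbb E[d_\alpha uh^\top]$ and $\mathsf K_{\alpha\beta}=\mathbb E[d_\alpha d_\beta hh^\top]$. At $w=0$,

$$
\Psi_{\alpha\alpha}=\chi_1+x_\alpha^\top\mathsf K_{\alpha\alpha}x_\alpha,\qquad
x'_\alpha=\frac{B_\alpha x_\alpha}{\sqrt{\Psi_{\alpha\alpha}}},\qquad
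\tilde c\,'=\frac{\chi_2\tilde c+x_a^\top\mathsf K_{ab}x_b}{\sqrt{\Psi_{aa}\Psi_{bb}}}. \tag{S5}
$$

Since $\mathbb E[u\mid u_a]=Q^*e_au_a/q$, we have $B_ae_a=\chi_0e_a$. Gaussian integration by parts in $u_b$ gives $e_b^\top B_ae_b=\chi_2$. Thus $B_a$ is triangular with eigenvalues $\chi_0,\chi_2$, and the same holds for $B_b$.

Substitution in (S5) shows that the noiseless orbit is

$$
\bar U_k=\Big(\frac{2\chi_0^k}{\sqrt{s_k}}e_a,\ \frac{2\chi_0^k}{\sqrt{s_k}}e_b,\ \bar c_k\Big)
$$

for the squared loss, and $\bar U_k=(0,0,\bar c_k)$ for the readout. In both cases $\Psi_{\alpha\alpha}(\bar U_{k-1},0)=s_k/s_{k-1}$.

If $\chi_0^2<\chi_1$, then $|\bar U_k|\le Cr^k$. The Jacobian of (S5) at $0$ has eigenvalues $\chi_0/\sqrt{\chi_1}$, $\chi_2/\sqrt{\chi_1}=\sqrt{\chi_2\theta}$ and $\theta$. All lie in $[0,1)$.

If $\chi_0^2>\chi_1$, let $x_*=\sqrt{(\chi_0^2-\chi_1)/K_1}$. The map has the four fixed points

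$$
(\iota_ax_*e_a,\ \iota_bx_*e_b,\ \iota_a\iota_bc_\infty),\qquad \iota_a,\iota_b\in\{\pm1\}. \tag{S6}
$$

At each of them,
$$
\frac{\partial x_a'}{\partial x_a}=\frac{B_a}{\chi_0}-\frac{x_*^2\,e_ae_a^\top\mathsf K_{aa}}{\chi_0^2}.
$$
This matrix is triangular with diagonal $\chi_1/\chi_0^2$ and $\chi_2/\chi_0$, and likewise for $b$. The remaining eigenvalue of the Jacobian is $\partial\tilde c\,'/\partial\tilde c=\chi_2/\chi_0^2$. All lie in $(0,1)$, because $\chi_2<\chi_1<\chi_0^2<\chi_0$. The orbit for the squared loss converges to the point with $\iota_a=\iota_b=1$.

## S2 Estimates uniform in depth: proof of Theorem 1

**Lemma 1.** *Let $\bar U_k=\Phi(\bar U_{k-1},0)$ converge to $U_*$, where $\Phi$ is any map that is smooth near the closure of $\{(\bar U_k,0)\}$. Suppose that $\partial_U\Phi(U_*,0)$ has spectral radius below $1$. There is $\epsilon_0>0$ with the following property. If $U_j=\Phi(U_{j-1},w_j)$ and $|U_0-\bar U_0|,|w_1|,\dots,|w_k|\le\epsilon_0$, then*

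$$
|U_k-\bar U_k|\le Cr^k|U_0-\bar U_0|+C\sum_{j=1}^kr^{k-j}|w_j| .
$$

*Proof.* Choose a norm in which $\|\partial_U\Phi(U_*,0)\|<r<1$. On a product of small balls around $U_*$ and $0$, the map is an $r$-contraction in $U$ and is Lipschitz in $w$. From some index $k_0$ on, $\bar U_k$ lies in the ball of half the radius. The first $k_0$ steps cost a constant factor. Afterwards $|U_k-\bar U_k|\le r|U_{k-1}-\bar U_{k-1}|+C|w_k|$. For small $\epsilon_0$, induction keeps $U_k$ in the ball and gives the bound. ∎

Reveal the forward layers and then the backward steps. The noises appear in the order
$$
\eta^0,\dots,\eta^L,\zeta^{L-1},\dots,\zeta^0 .
$$
Fix a small $\epsilon>0$, and let $\mathcal G$ be the event that all of them have norm at most $\epsilon$. After the first violation we replace the later noises by $0$.

Until a violation occurs, Lemma 1 applied to (S1) gives

$$
|Q^l-Q^*|\le C\sum_{j<l}r^{l-j}|\eta^j|\le C\epsilon . \tag{S7}
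$$

So the covariances are invertible, the revealed averages $\langle f\rangle^l$ are bounded, and no revealed error vector vanishes.

The next noise $\omega$ is conditionally centered. Each of its coordinates is either an average of $N$ independent, uniformly subexponential variables, or a Gaussian variable of variance $O(1/N)$. By Bernstein's inequality there is $\kappa>0$ with

$$
\mathbb E\big[|\omega|^p\mid\text{past}\big]\le C_pN^{-p/2},\qquad
\mathbb P\big(|\omega|>\epsilon\mid\text{past}\big)\le Ce^{-2\kappa N}. \tag{S8}
$$

Hence $\mathbb P(\mathcal G^c)\le Ce^{-\kappa N}$ for $L\le e^{\kappa N}$.

From now on $\|\cdot\|_p$ denotes the $L^p$ norm restricted to $\mathcal G$, and pathwise estimates are understood on $\mathcal G$. By (S7) and (S8), $\|w_k\|_p\le C_pN^{-1/2}$. Under the hypotheses of Theorem 1, Lemma 1 applies to the backward orbit and gives

$$
|U_k-\bar U_k|\le C\sum_{j=0}^kr^{k-j}|w_j|,\qquad \|U_k-\bar U_k\|_p\le C_pN^{-1/2}. \tag{S9}
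$$

Cosines are bounded, so $\mathcal G^c$ is negligible and the first claim follows.

For the second claim, put $v_j=(U_{j-1}-\bar U_{j-1},w_j)$ and $\Lambda^N_\alpha=\log(\tilde q^{L-k}_{\alpha\alpha}/s_k)$. Then

$$
\Lambda^N_\alpha=O(|w_0|)+\sum_{j=1}^k\big[\log\Psi_{\alpha\alpha}(U_{j-1},w_j)-\log\Psi_{\alpha\alpha}(\bar U_{j-1},0)\big]. \tag{S10}
$$

The $j$-th summand is $O(|v_j|)$, and $\|v_j\|_p\le C_pN^{-1/2}$. ∎

## S3 Fluctuations of the cosine: proof of Theorem 2

In this section and the next, $\chi_0^2<\chi_1$.

**Lemma 2.** *Along any sequence of layers, the conditional law of $\sqrt N\eta^l$ given its past converges in probability to $\mathcal N(0,\operatorname{Cov}f)$, with the covariance taken at $Q^*$. If $L-l\to\infty$, the conditional law of $\sqrt N\zeta^l$ also converges in probability to a fixed centered Gaussian law. In that law the coordinates $\zeta_{aa},\zeta_{bb},\zeta_{ab}$ are independent, with variances $2\mathbb E[d_a^4]$, $2\mathbb E[d_a^4]$ and $\mathbb E[d_a^2d_b^2]$. The conditional covariances converge as well.*

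*Proof.* Both vectors are sums of conditionally independent centered terms. Their conditional covariances are continuous functions of $Q^l$, $\langle f\rangle^l$ and $\Gamma$. By (S7)–(S9), these arguments tend in probability to $Q^*$, $T(Q^*)$ and, when $L-l\to\infty$, the identity matrix.

The sum of the conditional fourth moments is $O(1/N)$ for $\sqrt N\eta^l$. For $\sqrt N\zeta^l$ it is $O(\langle1+|z|^4\rangle/N)=o_{\mathbb P}(1)$, once we set aside the independent Gaussian term containing $\gamma_{N+1}$. Lyapunov's central limit theorem applies. The stated variances and independence follow by evaluating the covariance at $\Gamma=I$. ∎

The limits in Lemma 2 are deterministic. By successive conditioning, any fixed number of these noises therefore converge jointly to independent Gaussian vectors.

By (S3) and (S4), the linear part of $\tilde c\,'$ at $(U,w)=(0,0)$ is $\theta\tilde c+\zeta_{ab}/\chi_1$. Since $|\bar U_k|\le Cr^k$, Taylor's formula gives

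$$
\tilde c_k-\bar c_k=\theta(\tilde c_{k-1}-\bar c_{k-1})+\zeta^{L-k}_{ab}/\chi_1+O(|v_k|^2+r^k|v_k|).
$$

Iterate this a fixed number $m$ of times and use (S9). As $k\to\infty$,

$$
\limsup_{N\to\infty}\Big\|\sqrt N(\tilde c_k-\bar c_k)-\frac1{\chi_1}\sum_{i=0}^{m-1}\theta^i\sqrt N\,\zeta_{ab}^{L-k+i}\Big\|_p\le C_p\theta^m . \tag{S11}
$$

Let $N\to\infty$ and then $m\to\infty$. The limit is the stationary Gaussian autoregression with coefficient $\theta$ and innovation variance $\mathbb E[d_a^2d_b^2]/\chi_1^2$. Its covariance is (8). Convergence of all moments follows from the bounds of Theorem 1. ∎

## S4 The gradient metrics: proof of Theorem 3

The weight gradients have rank one, so

$$
g^l_{\alpha\beta}=\sigma_w^{-2}\big|\tilde q^l_{\alpha\beta}\,\langle h_\alpha h_\beta\rangle^{l-1}\big|,\qquad
\tilde g^l_{ab}=\sigma_w^{-2}\langle|\delta_a\delta_b|\rangle^l\,\langle|h_ah_b|\rangle^{l-1}. \tag{S12}
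$$

The forward factors converge in probability to their means, and are bounded on $\mathcal G$.

If $\mu=\infty$, then $k=O(\log N)$. Theorem 1 gives $\Lambda^N_\alpha\to0$ and $\tilde c_k/\bar c_k\to1$ in probability, which proves (i). In steps (1)–(4) we suppose $\mu<\infty$, which forces $k\to\infty$.

**(1) Expansion of the norms.** Put $\Delta^l=Q^l_{\alpha\alpha}-q$. By (S3), the linear part of $\log\Psi_{\alpha\alpha}$ at the origin is
$$
\big(\chi_1'\Delta^l+\eta^l[d_\alpha^2]+\zeta^l_{\alpha\alpha}\big)/\chi_1 .
$$
The $j$-th summand of (S10) equals this expression at $l=L-j$, plus a fixed quadratic form in $v_j$, plus $O(|v_j|^3+r^j|v_j|)$. By (S1),

$$
(1-\chi_0)\Delta^l=\Delta^l-\Delta^{l+1}+\eta^l[h_\alpha^2]+\text{const}\cdot(\Delta^l)^2+O(|\Delta^l|^3).
$$

Substituting and telescoping, we obtain a fixed quadratic form $P_\alpha$ such that

$$
\Lambda^N_\alpha=M_\alpha+\sum_{j=1}^kP_\alpha(v_j)+O\Big(|w_0|+|w_k|+\sum_{j=1}^k\big(|v_j|^3+r^j|v_j|\big)\Big), \tag{S13}
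$$

where
$$
M_\alpha=\frac1{\chi_1}\sum_{l=L-k}^{L-1}\big(\eta^l[Y_\alpha]+\zeta^l_{\alpha\alpha}\big).
$$
This expansion is valid for every $k$. Since $k=O(N)$, its error term has $\|\cdot\|_1$ norm $O(N^{-1/2})$.

**(2) The linear term.** In the order of Section S2, $(M_a,M_b)$ is a sum of martingale differences. Their fourth moments sum to $O(k/N^2)$. By Lemma 2 and (S8), their conditional covariances sum in probability to
$$
\tau\begin{pmatrix}D_1&D_2\\D_2&D_1\end{pmatrix}.
$$
Under these two conditions, the martingale central limit theorem [18, Corollary 3.1] gives convergence to the centered Gaussian law with this covariance.

**(3) The quadratic term.** If $\tau=0$, this term has $\|\cdot\|_1$ norm $O(k/N)\to0$. Suppose $\tau>0$, and take any sequence $j$ with $\sqrt N\le j\le k-\sqrt N$.

Linearize (S1) at $Q^*$ and $\Phi$ at the origin. Both linearizations have spectral radius below $1$, so we may truncate them as in (S11). By Lemma 2, $(\sqrt Nv_{j+i})_{i\in\mathbb Z}$ converges in finite-dimensional distributions to a moving average of i.i.d. Gaussian vectors with summable coefficients. Moments on $\mathcal G$ converge by (S9). The limit is stationary and ergodic, and does not depend on the sequence $j$.

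Let $D_0$ be the mean of $P_\alpha$ under this limit. It is the same for $a$ and $b$ by symmetry. By the ergodic theorem, the average of $NP_\alpha(v_{j+i})$ over $0\le i<m$ is within $\epsilon_m+o(1)$ of $D_0$ in $\|\cdot\|_1$, where $\epsilon_m\to0$. This is uniform in $j$, because the sequence was arbitrary.

Split the sum into blocks of length $m$. The $O(\sqrt N)$ terms near the ends contribute $O(N^{-1/2})$. Letting $m\to\infty$ gives $\sum_jP_\alpha(v_j)\to D_0\tau$ in probability.

**(4) The joint law.** Deleting the last $m$ increments of $M_\alpha$ changes it by $o_{\mathbb P}(1)$. What remains is measurable with respect to the past of the noises in (S11). By Lemma 2, and then $m\to\infty$,

$$
(\Lambda^N_a,\ \Lambda^N_b,\ \sqrt N\tilde c_k)\Longrightarrow\big(\Lambda_a,\ \Lambda_b,\ \varsigma(\mu+X)\big),
$$

with $X$ independent of $(\Lambda_a,\Lambda_b)$.

In (S2) we have $y_\alpha\to0$ and $\Gamma\to I$ in probability, and also $\Psi_{\alpha\alpha}\to\chi_1$. Cauchy–Schwarz and the conditional Chebyshev inequality give

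$$
\frac{\langle|\delta_a\delta_b|\rangle^l}{\sqrt{\tilde q^l_{aa}\tilde q^l_{bb}}}
=\frac{\langle|d_ad_b\gamma_a\gamma_b|\rangle}{\chi_1}+o_{\mathbb P}(1)
\longrightarrow\frac{2\,\mathbb E|d_ad_b|}{\pi\chi_1}.
$$

Together with (S12), this proves (ii).

**(5) Means and variances.** This step covers both (i) and (ii). Let $\omega$ range over the $2k+1$ noises of the layers $l\ge L-k$. By (S7), (S9) and Young's convolution inequality,
$$
\sum_{j\le k}|v_j|^2\le C+C\sum_\omega|\omega|^2 ,
$$
where the constant term accounts for the lower layers. So (S13) gives
$$
p\Lambda^N_\alpha\le C_p+\sum_\omega\big(\ell_\omega(\omega)+C_p|\omega|^2\big)
$$
for deterministic linear forms $\ell_\omega$ of norm at most $C_p$. For a large enough $C_p'$,

$$
e^{\ell_\omega(\omega)+C_p|\omega|^2}\,\mathbb 1_{\{|\omega|\le\epsilon\}}\le1+\ell_\omega(\omega)+C_p'|\omega|^2 .
$$

By (S8), the right side has conditional mean at most $1+C_p''/N$. Hence $\mathbb E[e^{p\Lambda^N_\alpha};\mathcal G]$ is bounded when $k=O(N)$.

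Combine this with Theorem 1, Hölder's inequality and $\tilde g_{ab}\le\sqrt{g_{aa}g_{bb}}$. Every normalized metric in (i) and (ii) is then bounded in every $\|\cdot\|_p$.

It remains to treat $\mathcal G^c$. The variables $\Theta_l=C(1+\|W^l\|_{\rm op}+|b^l|/\sqrt N)$ are independent, with moments bounded uniformly in $N$. They satisfy

$$
1+\frac{|z^l_\alpha|}{\sqrt N}\le\Theta_l\Big(1+\frac{|z^{l-1}_\alpha|}{\sqrt N}\Big),\qquad |\delta^{l-1}_\alpha|\le\Theta_l|\delta^l_\alpha| .
$$

Thus $\mathbb E[g_{\alpha\alpha}^4]\le C^L$. By Cauchy–Schwarz, $\mathcal G^c$ contributes at most $NC^Le^{-\kappa N/2}$ to each normalized second moment. This tends to $0$ if $L\le\tau_0N$ and $\tau_0$ is small. ∎

The Corollary follows from $\bar g_k/\bar g_{k-1}\to\chi_1$, $\bar c_k/\bar c_{k-1}\to\lambda$, $\mathbb E|X|=\sqrt{2/\pi}$, and the moments of a log-normal variable.

## S5 Revival of correlation: proof of Theorem 4

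Let $\nu=\chi_0/\sqrt{\chi_1}>1$, so that $\nu^{k_\dagger}=\sqrt N$. The bounds on $\mathbb P(\mathcal G^c)$ and $\|w_k\|_p$ in Section S2 did not use stability of the backward orbit, and remain valid. We take $\epsilon$ small enough for Lemma 1 to apply at the four points (S6).

**(1) Before the cutoff.** The eigenvalues $\chi_0>\chi_2$ of $B_a$ are distinct. Write $x_a$ at step $k$ as $A_ke_a+A_k'e'$, where $B_ae'=\chi_2e'$. Since $\Phi(U,w)=\Phi(U,0)+O(|w|)$, equation (S5) gives

$$
|A_k|\le\nu|A_{k-1}|+C|w_k|,\qquad |A'_k|\le\sqrt{\chi_2\theta}\,|A'_{k-1}|+C|w_k| .
$$

For the readout, the initial value is $x_a=(Q^L)^{-1}\langle z\rangle^L=O(|w_0|)$. Hence

$$
\|A_k\|_p\le C_p\nu^kN^{-1/2},\qquad \|A'_k\|_p\le C_pN^{-1/2}, \tag{S14}
$$

and likewise for the input $b$. Also $\tilde c\,'=\theta\tilde c+O(|x_a|^2+|x_b|^2+|w|)$ and $\tilde c_0=1$. Therefore
$$
\|\tilde c_k-\theta^k\|_1\le C\big(\nu^{2k}/N+N^{-1/2}\big),
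$$
which proves the first claim.

**(2) The unstable component is not too small.** Expanding (S4) gives

$$
\begin{gathered}
x_a'=\frac{B_ax_a}{\sqrt{\chi_1}}+\mathcal L(w)+O\big(|x_a|^3+|x_a||w|+|w|^2\big),\\
\mathcal L(w)=\frac{(Q^*)^{-1}\langle d_az\gamma_a\rangle-B_a(Q^*)^{-1}\psi_a}{\sqrt{\chi_1}} .
\end{gathered}
$$

Let $\mathcal L_j$ be the $e_a$ coordinate of $\mathcal L(w_j)$ in the eigenbasis. Summing and using (S14), we get

$$
\big\|\sqrt N\nu^{-k}A_k-S_k\big\|_1\le C\Big(\frac{\nu^{2k}}N+\frac k{\sqrt N}\Big),\qquad
S_k=\sqrt N\Big(A_0+\sum_{j=1}^k\nu^{-j}\mathcal L_j\Big). \tag{S15}
$$

Each vector $\gamma_a$ is standard Gaussian given its past. After a violation we continue this sequence with fresh Gaussian vectors, and we define $\mathcal L_j$ by the formula above without stopping. This changes nothing on $\mathcal G$, and makes the family of all $\gamma_a$ independent of the forward pass.

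Condition on this family and on $(z^l,p^{l+1})_{l<L}$. Then $Q^L$ and every $\mathcal L_j$ are fixed, while
$$
\sqrt N(Q^L)^{-1}\langle z\rangle^L\sim\mathcal N\big(0,(Q^L)^{-1}\big).
$$
When $Q^L$ is close to $Q^*$, the variable $S_k$ is therefore conditionally Gaussian with variance bounded below. So $\mathbb P(|S_k|\le t,\ \mathcal G)\le Ct$ for all $t>0$.

Fix $m$ and put $k_1=\lfloor k_\dagger\rfloor-m$. At $k_1$ the right side of (S15) is at most $C\nu^{-2m}+o(1)$. Take $t=2\nu^{-m}$ and apply Markov's inequality to (S15). Since $\nu^{k_1}/\sqrt N\ge\nu^{-m-1}$, we obtain

$$
\mathbb P\big(|A_{k_1}|\ge\nu^{-2m-1},\ \mathcal G\big)\ge1-C\nu^{-m}-o(1).
$$

The same holds for $b$ by symmetry.

**(3) After the cutoff.** By step (2) and (S14), with probability at least $1-C\nu^{-m}-o(1)$, the state $U_{k_1}$ is within $o(1)$ of the compact set

$$
\mathcal K_m=\big\{U=(A_ae_a,\ A_be_b,\ \tilde c):\ |A_a|,|A_b|\ge\nu^{-2m-1},\ |U|\le2R\big\}.
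$$

On states of this form, (S5) preserves the sign of each $A_\alpha$ and acts by the affine contraction
$$
A_\alpha^{-2}\mapsto\frac{\chi_1A_\alpha^{-2}+K_1}{\chi_0^2}.
$$
The cosine then follows an affine recursion with convergent coefficients and slope at most $\theta$. So the noiseless iterates approach the set (S6), uniformly on $\mathcal K_m$.

Choose a fixed number $n$ of steps that brings them within $\epsilon_0/2$ of that set. The perturbations $w_j$ during these $n$ steps tend to $0$ in probability. Hence, outside a further event of probability $o(1)$, the state $U_{k_1+n}$ is within $\epsilon_0$ of one of the four points, say $U_*$. Lemma 1 for the constant orbit $U_*$ gives

$$
|U_k-U_*|\le Cr^{k-k_1-n}+C\sum_{j\le k}r^{k-j}|w_j|,\qquad k\ge k_1+n .
$$

The right side tends to $0$ in probability when $k-k_\dagger\to+\infty$. The cosine at $U_*$ is $\pm c_\infty$. Letting $m\to\infty$ proves the second claim. ∎
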